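\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\uls}{\mathrm{uls}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cut}[1]{\langle #1\rangle}

\title{The number of VecSum passes needed to renormalize a floating-point expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many passes of VecSum are needed to reach a fixed point, that is, an expansion with $x_i=\RN(x_i+x_{i+1})$ for all $i$. We assume binary arithmetic of precision $p\ge4$, rounding to nearest with ties to even, and no overflow. For $n$ arbitrary inputs, $3(n-1)$ passes suffice, whatever the exponents and the condition number. When $n^2\le2^p$, the worst case is $5n/3+O(1)$ passes, with an absolute implied constant. Repeated VecSum is therefore a branch-free renormalization algorithm of linear depth, and we show that every network of 2Sum operations for this task needs linear depth.
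\end{abstract}

\section{Introduction}

A floating-point expansion (FPE) stores a value as a list of machine numbers whose exact sum is that value. Double-, triple- and quad-double arithmetic \cite{QD} are the common cases. They are fast because they run on the hardware floating-point unit. They stay accurate only if overlap between the terms is regularly removed, which is called renormalization.

The standard renormalization algorithms test for zero terms, and the fast ones also need hypotheses on their input \cite{Priest,QD,BJMP}. A simpler method is to repeat VecSum (Algorithm~\ref{alg}) until nothing changes. This iteration, known as distillation, dates from the 1970s \cite{Pichat,Bohlender}. To run it without branches, one must know in advance how many passes it needs. Yang \cite{Yang} recently studied repeated passes on several special classes of inputs.

Here we answer the question for arbitrary inputs. Let $T(n,p)$ be the worst-case number of passes for $n$ binary numbers of precision $p\ge4$, with ties to even and no overflow. We prove
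\[
\lfloor 5(n-1)/3\rfloor\le T(n,p)\le3(n-1),
\qquad\text{and}\qquad
T(n,p)=\tfrac53n+O(1)\quad\text{if }n^2\le2^p
\]
(Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:sharp}). In binary64 the last condition allows $n$ up to $9\cdot10^7$. The main tool is an exact description of a pass by particles that jump along a set of integers (Lemma~\ref{lem:pass}). Section~\ref{sec:remarks} treats other orders of the additions and proves a lower bound on depth.

\section{Notation and Preliminaries}

Let $\mathbb F_p$ be the set of binary floating-point (FP) numbers of precision $p\ge4$ with unbounded exponent, and let $\uu=2^{-p}$. Rounding to nearest with ties to even is written $\RN$. Since we only add and subtract, the upper bounds also hold with gradual underflow, provided nothing overflows. For a dyadic rational $x\ne0$, $\uls(x)$ is the largest power of two of which $x$ is an integer multiple. We set $\uls(0)=\infty$, and $\ulp$ has its usual meaning.

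The operation $\mathrm{2Sum}(a,b)$ returns $\sigma=\RN(a+b)$ and the FP number $y=a+b-\sigma$. We have $|y|\le\min(|a|,|b|,\uu|\sigma|)$. The cheaper Fast2Sum gives the same result if $a=0$ or $|a|\ge|b|$. A \emph{pass} is one application of the following algorithm, with $n\ge2$.

\begin{algorithm}[H]
\caption{VecSum$(x_0,\dots,x_{n-1})$}\label{alg}
\begin{algorithmic}
\STATE $\sigma_{n-1}\gets x_{n-1}$
\FOR{$i=n-2,\dots,0$}
\STATE $(\sigma_i,y_{i+1})\gets\mathrm{2Sum}(x_i,\sigma_{i+1})$
\ENDFOR
\RETURN $(y_0,\dots,y_{n-1})$, where $y_0=\sigma_0$
\end{algorithmic}
\end{algorithm}

\begin{definition}
An FPE is \emph{normalized} if $x_i=\RN(x_i+x_{i+1})$ for all $i<n-1$. It is \emph{nonadjacent} \cite{Shewchuk} if $2|x_j|<\uls(x_i)$ for all $i<j$.
\end{definition}

The normalized FPEs are exactly the fixed points of VecSum, and $T(n,p)$ is the least number of passes that normalizes every vector in $\mathbb F_p^n$. A normalized FPE has zeros only at the end. It is also $\mathcal B$-nonoverlapping: each nonzero term after the first is at most half an ulp of the preceding one in magnitude. Nonadjacency is much weaker, since it permits interleaved zeros and terms that carry a single bit each.

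The error bounds of Ogita, Rump and Oishi \cite{ORO} for repeated VecSum depend on the condition number. Zhu and Hayes \cite{ZH} show that an iteration of this kind reaches a steady state after finitely many passes. Yang \cite{Yang} proposes a triangular sequence of passes that is to take suitably separated input to the weaker form $|x_{i+1}|\le\ulp(x_i)$. Zhang and Aiken \cite{ZA} verify individual 2Sum networks by computer, and Kouya \cite{Kouya} chooses a number of passes by experiment. We know of no earlier bound on $T(n,p)$ that is linear in $n$.

The next lemma is known. Its first part is the Grow-Expansion theorem of Shewchuk \cite{Shewchuk}, and the observation that $n-1$ passes separate the digits goes back to Bohlender \cite{Bohlender}.

\begin{lemma}\label{lem:grow}
If $(x_0,\dots,x_{n-2})$ is nonadjacent, so is the output of VecSum. Consequently, after $s$ passes on any input, the first $\min(s+1,n)$ terms are nonadjacent.
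\end{lemma}
\begin{proof}
The tie rule gives $2|y_{i+1}|<\uls(\sigma_i)$. Also $2|y_{i+1}|\le2|x_i|<\uls(x_j)$ for $j<i$. Thus $x_0,\dots,x_{i-1},\sigma_i$ are multiples of a power of two larger than $2|y_{i+1}|$, and so are the numbers $y_0,\dots,y_i$ computed from them. For the second claim, note that pass $s$ ends by applying VecSum to $(x_0,\dots,x_{s-1},\sigma_s)$.
\end{proof}

Let $X$ be the exact sum. Write $c_i=x_0+\dots+x_{i-1}$ for the prefix sums before a pass and $c_i'$ for those after it. Since $c'_{i+1}=c_i+\sigma_i$,
\begin{equation}\label{eq:rec}
c'_0=0,\qquad c'_n=X,\qquad c'_{i+1}=c_i+\RN(c'_{i+2}-c_i)\quad(0\le i\le n-2).
\end{equation}
A nonadjacent FPE with sum zero has only zero terms, so we assume $X\ne0$.

\section{Analysis of Repeated VecSum}

\begin{definition}
The \emph{level} of a dyadic rational $Z$ is $-\log_2\uls(Z)$. We call $Z$ a \emph{cut} of $X$ if $|X-Z|<\uls(Z)/2$.
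\end{definition}

Cuts are essentially the truncations of the Booth recoding of $X$; compare the RN-representations of \cite{KMP}. There is at most one cut of each level. Let $V$ be the set of these levels, and write $\cut v$ for the cut of level $v$. Thus $\cut{-\infty}=0$ and $\cut\omega=X$, where $\omega$ is the level of $X$. The successor and predecessor of $v$ in $V$ are $v^+$ and $v^-$.

\begin{lemma}\label{lem:cuts}
The set $V$ is finite, $\max V=\omega$, and $\omega-1\notin V$. Moreover:
\begin{enumerate}
\item[(a)] For an integer $w$, the last cut of level at most $w$ is the multiple of $2^{-w}$ nearest to $X$, with ties going to the even multiple.
\item[(b)] For $v<\omega$ in $V$, we have $2^{-v^+-1}<|X-\cut v|\le2^{-v^+}$.
\item[(c)] The prefix sums of a nonadjacent FPE with sum $X$ are cuts. Their levels are nondecreasing, and no two differ by exactly $1$.
\end{enumerate}
\end{lemma}
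\begin{proof}
If $v<v'$, then $\cut v$ is a multiple of $2^{-v'}$ other than $\cut{v'}$, so
\[
|X-\cut v|>2^{-v'-1}>|X-\cut{v'}|.
\]
Hence $X$ is the last cut. Nonzero cuts have $\uls<2|X|$, so $V$ is finite. A cut of level $\omega-1$ would be a second multiple of $2^{-\omega}$ at distance less than $2^{-\omega}$ from $X$, which is impossible.

The multiple described in (a) is a cut, and later cuts are strictly closer to $X$. This proves (a). Part (b) follows from the display and from (a) with $w=v^+-1$.

For (c), let $x_i,x_j$ be successive nonzero terms. Then $\uls(x_j)\le\uls(x_i)/4$ and $|x_j|\le\uls(x_i)/2-\uls(x_j)$. The first inequality shows that $\uls(c_{i+1})=\uls(x_i)$ and gives the claim about levels. The second gives $|X-c_{i+1}|<\uls(x_i)/2$ by induction from the tail.
\end{proof}

Define the nondecreasing map
\[
G(a)=\max\{v\in V:v\le a^++p\}\quad(a<\omega),\qquad G(\omega)=\omega.
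\]
Note that $G(a)+1\in V$ forces $G(a)=a^++p$.

\begin{lemma}\label{lem:gate}
Let $a\le b$ in $V$ and $D=\cut b-\cut a$. Then $D\in\mathbb F_p$ if and only if $b\le G(a)$. The number $\cut a+\RN(D)$ is a cut. Its level is $b$ if $b\le G(a)$, is $G(a)^-$ if $b=G(a)+1$, and is $G(a)$ otherwise.
\end{lemma}
\begin{proof}
Assume $a<b$, and put $w=a^++p$ and $q=2^{-w}$. Then $2^{p-1}q<|X-\cut a|\le2^pq$. The number $D$ is the multiple of $2^{-b}$ nearest to $X-\cut a$, and it is an odd multiple. If $b\le w$, then $|D|\le2^{p-b}$, so $D\in\mathbb F_p$.

If $b>w$, then $|D|\in[2^{p-1}q,2^pq]$, where the FP numbers are the multiples of $q$. So $D\notin\mathbb F_p$. As $\cut a$ is an even multiple of $q$, the number $\cut a+\RN(D)$ is the multiple of $q$ nearest to $\cut b$, with ties to even. For $b\ge w+2$, the closed interval between $X$ and $\cut b$ contains no multiple of $q/2$, so the result is $\cut{G(a)}$. For $b=w+1$ there is a tie. The even neighbor is within $3q/4$ of $X$, so it is the last cut of level at most $w-1$.
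\end{proof}

In particular, $\cut{G(a)}=\cut a+\RN(X-\cut a)$. Iterating $G$ therefore produces the greedy expansion of $X$. The \emph{state} of a nonadjacent FPE is the set of levels of its prefix sums. We write $S_s$ for the state at time $s$, that is, after pass $s$.

\begin{lemma}\label{lem:pass}
Suppose the input of pass $s$ is nonadjacent. If $c_i$ has level $v$, then $c'_{i+1}$ has level
\begin{equation}\label{eq:rule}
\varphi_s(v)=\begin{cases}G(v)^-&\text{if }G(v)+1\in S_s,\\ G(v)&\text{otherwise.}\end{cases}
\end{equation}
Hence $S_s=\{-\infty\}\cup\varphi_s(S_{s-1})$.
\end{lemma}
\begin{proof}
Let $v_i,v'_i$ be the levels of $c_i,c'_i$. We use downward induction, starting from $v'_n=\omega=G(v_{n-1})$, and apply Lemma~\ref{lem:gate} to \eqref{eq:rec}.

If $v_{i+1}=v_i$, then $v_i\le v'_{i+2}\le G(v_i)$, so $v'_{i+1}=v'_{i+2}=\varphi_s(v_i)$. If $v_{i+1}>v_i$, then \eqref{eq:rule} for $v_{i+1}$ gives $v'_{i+2}\ge G(v_i)$. When $v'_{i+2}=G(v_i)+1$, we get $v'_{i+1}=G(v_i)^-$. Otherwise $v'_{i+1}=G(v_i)$, and $G(v_i)+1\notin S_s$ because the output is nonadjacent.
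\end{proof}

In the first case of \eqref{eq:rule} we say that $v$ \emph{slips}. We call $v$ a \emph{source} of $\varphi_s(v)$. The following consequences will be used repeatedly.
\begin{enumerate}
\item[(R1)] A state contains no two consecutive integers.
\item[(R2)] For $v<\omega$, $\varphi_s(v)$ is at least every element of $V$ smaller than $v^++p$. In particular, $\varphi_s(v)>v$.
\item[(R3)] If $v<v'$, then $\varphi_s(v')\ge G(v)\ge\varphi_s(v)$.
\item[(R4)] The element following $v$ in a state is at most $G(v)$.
\item[(R5)] An element $v\in S_{s-1}$ slips in pass $s$ if and only if the next element of $S_{s-1}$ has image $G(v)+1$.
\end{enumerate}

Slips propagate along periodic parts of $V$. Suppose $d=G(a)$ and $d+1\in V$. We say that the \emph{run} of $a$ is \emph{forward}, with period $\pi=p$, if $(d+1)^+\le d+p$. Otherwise it is \emph{backward}, with period $\pi=p+1$. Its length is the largest $r$ such that the $2r$ numbers $d+j\pi$, $d+j\pi+1$ $(0\le j<r)$ are successive elements of $V$. For $1\le j\le r$ we write
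\begin{align*}
\text{forward:}\quad&\alpha_1=d^-,&\beta_j&=d+(j-1)p,&\alpha_{j+1}&=\beta_j+1;\\
\text{backward:}\quad&\delta_1=d^-,&\gamma_j&=d+(j-1)(p+1),&\delta_{j+1}&=\gamma_j+1.
\end{align*}
For $j<r$ we then have
\[
G(\alpha_j)=\beta_{j+1},\quad G(\beta_j)=\alpha_{j+2},\qquad G(\delta_j)=\delta_{j+1},\quad G(\gamma_j)=\gamma_{j+1}.
\]
A state \emph{has a $j$-pair} if it contains $\alpha_j$ and $\beta_j$, where $j<r$.

\begin{lemma}\label{lem:run}
Suppose the run of $a$ is forward.
\begin{enumerate}
\item[(a)] If $S_s$ has a $j$-pair with $j\ge2$, then $j=2$, and $S_{s-1}$ contains $\alpha_1$ and an element strictly between $a$ and $\alpha_1$.
\item[(b)] If $\alpha_i\in S_{s-1}$ has image $\alpha_{i+1}$, then one of the following holds:
\begin{enumerate}
\item[(i)] $S_{s-1}$ has a $j$-pair with $j\ge i$, and $\alpha_{i+1},\dots,\alpha_{j+2}\in S_s$;
\item[(ii)] $G(\alpha_r)=\alpha_{r+1}$, and $\alpha_{i+1},\dots,\alpha_{r+1}\in S_s$.
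\end{enumerate}
If (ii) holds and $\alpha_i\in S_s$, then $\varphi_{s+1}(\alpha_j)=\alpha_{j+1}$ for $i\le j\le r$, so (ii) holds again.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Nothing slips to $\beta_j$, since $\alpha_{j+1}+1\notin V$. As $\beta_j+1\in V$, its source $v$ has $v^++p=\beta_j$, so $v=\alpha_{j-1}$. A source $y$ of $\alpha_j$ satisfies $a<y<\alpha_{j-1}$ and $y^+\ge\alpha_j-p$. For $j\ge3$ this forces $y=\alpha_{j-1}-1$, contrary to (R1).

(b) Suppose $\alpha_j\in S_{s-1}$ has image $\alpha_{j+1}$, starting with $j=i$. If $j=r$, this is not a slip, since a slip would prolong the run; so (ii) holds. If $j<r$, it is a slip. The next element of $S_{s-1}$ has image $\alpha_{j+2}$, and by (R4) it is $\beta_j$, $\alpha_{j+1}$ or $\beta_{j+1}$. The first choice gives (i). With the second, we repeat the argument for $j+1$. With the third, (R3) gives $G(\alpha_{j+1})\le\alpha_{j+2}$, so $j+1=r$ and (ii) holds. The last assertion follows from \eqref{eq:rule} by downward induction on $j$.
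\end{proof}

A level $a$ is \emph{frozen from time $t$} if $a\in S_t$ and $S_s\cap[-\infty,a]$ is the same for all $s\ge t$. In each later pass, every element below $a$ then moves to the next element of the state, as one sees from (R2) by induction from $-\infty$. The elements above $a$ are the images of the elements $\ge a$.

\begin{lemma}\label{lem:step}
Let $a<\omega$ be frozen from time $t$, and let $d=G(a)$. One of the following holds.
\begin{enumerate}
\item[(U)] Either $d$ or $d+1$ is frozen from time $t+1$, or some $b$ with $G(d)\le b\le G^2(d)$ is frozen from time $t+2$.
\item[(D)] The run of $a$ is forward. After time $t$, the level $a$ slips exactly in passes $t+1,\dots,t+\mu$, where $\mu\in\{1,2\}$, so $d$ is frozen from time $t+\mu+1$. If $\mu=2$, then $r\ge3$, $S_{t+1}$ has a $2$-pair, and $\alpha_1,\dots,\alpha_4\in S_{t+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a$ never slips after time $t$, then $d$ is frozen from time $t+1$. If it always slips, then $d+1$ is. Assume that neither happens.

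Suppose the run is backward. Then $d^-$ always has image $d+1$, so a slip of $a$ is repeated forever. Hence $\gamma_1\in S_{t+1}$. By (R1) and (R4), a state containing $\gamma_1$ continues with $\gamma_2,\dots,\gamma_r$. By (R5), $a$ slips in the next pass exactly when $\gamma_r$ has image $\delta_{r+1}$. Since $r$ is maximal, this is equivalent to $G(\gamma_r)=\delta_{r+1}$, a condition that does not depend on time. So the first slip is in pass $t+2$, and from then on the state continues after $a$ with $\delta_1,\dots,\delta_{r+1}$. Take $b=\delta_2$ if $r=1$, and $b=\delta_3$ otherwise.

Suppose the run is forward. By (R2) the image of $d$ exceeds $d+1$, so once $a$ fails to slip, it never slips again. Thus it slips in passes $t+1,\dots,t+\mu$ for some finite $\mu\ge1$. For $t+2\le s\le t+\mu$ we have $\varphi_s(\alpha_1)=\alpha_2$. Case (ii) of Lemma~\ref{lem:run} would make $a$ slip forever, so $S_{s-1}$ has a $j$-pair. As $\beta_1\notin S_{s-1}$, we get $j=2$, and $S_{s-2}$ has an element strictly between $a$ and $\alpha_1$. This is possible only for $s-2=t$.
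\end{proof}

We call this advance of the frozen level a \emph{step}. Its \emph{duration} is the increase in time, and it is \emph{delayed} in case (D). By Lemma~\ref{lem:run}(a), duration $3$ requires two elements of $S_t$ strictly between $a$ and $G(a)$, the larger being $\alpha_1$.

\begin{theorem}\label{thm:upper}
Let $p\ge4$. Every vector in $\mathbb F_p^n$ is normalized after $3(n-1)$ passes, and its first $j$ terms are final after $n+2j$ passes. A nonadjacent vector needs at most $2(n-1)$ passes. Fast2Sum may replace 2Sum in every pass after the first $n-1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:grow}, the vector is nonadjacent after $n-1$ passes. Count time from a nonadjacent vector, and apply Lemma~\ref{lem:step} repeatedly, starting from $-\infty$. The frozen level reaches $\omega$. Let $-\infty=a_0<\dots<a_\ell=\omega$ be the final state, where $\ell\le n$.

Every step advances at least one place in this list. A step of duration $3$ ends at $\beta_1$. Since $\alpha_3+1\notin V$, it is followed by a step of duration $1$, which ends at $\alpha_3\ne\omega$. All other steps last at most two passes. Hence $a_i$ is frozen from time $2i+1$, and from time $2i$ if $i\ge\ell-1$.

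By Lemma~\ref{lem:pass} and induction on $i$, we have $c_i=\cut{a_i}$ from these same times on. This proves the claim about the first $j$ terms. Taking $i=\min(\ell,n-1)$ shows that the whole vector is constant from time $2(n-1)$.

Finally, if $x_i\ne0$, then $\sigma_{i+1}=c'_{i+2}-c_{i+1}$ is a difference of two numbers within $\uls(x_i)/2$ of $X$. So $|\sigma_{i+1}|\le|x_i|$, and Fast2Sum is valid.
\end{proof}

\begin{theorem}\label{thm:lower}
For $p\ge4$ and $n\ge2$, we have $T(n,p)\ge\lfloor5(n-1)/3\rfloor$.
\end{theorem}
\begin{proof}
Let $k=n-1$ and $A_k=(1,\uu,\dots,\uu^{k-1},\uu^k(1+2\uu))$. One pass turns $A_k$ into
\[
(1+2\uu,\ -\uu(1-2\uu),\ \dots,\ -\uu^k(1-2\uu)),
\]
which is not normalized if $k\ge2$. For $k\ge3$, a second pass gives
\[
(1+2\uu,\ -\uu(1-\uu),\ \uu^3,\ \dots,\ \uu^k,\ 2\uu^{k+1}).
\]
The next pass begins by replacing the last two terms with $(\uu^k(1+2\uu),0)$. The first two terms and this zero never change again, and the terms between them evolve as $\uu^3A_{k-3}$. By induction, each of the first $\lfloor2k/3\rfloor+1$ passes on $A_k$ changes the vector.

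Now move the last term of $A_k$ to the front. Each of the first $k-1$ passes only moves this term one place back. The result is $A_k$ with its last two terms exchanged, which does not affect the next pass. So at least $k+\lfloor2k/3\rfloor$ passes are needed.
\end{proof}

\section{The Sharp Number of Passes}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that $T(n,p)\le5n/3+C$ whenever $p\ge4$ and $n^2\le2^p$.
\end{theorem}

The proof of Theorem~\ref{thm:upper} loses in two places. It waits $n-1$ passes before using \eqref{eq:rule}, and it charges two passes per step. We show that \eqref{eq:rule} governs the leading terms much earlier, and that delayed steps cannot be too frequent. Throughout this section $n^2\le2^p$, and time is counted from the original input.

Let $\lambda(v)$ be the least $k$ with $G^k(v)=\omega$, and put
\[
g(v)=\lambda(-\infty)-\lambda(v),\qquad \kappa=n-\lambda(-\infty).
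\]
Thus $g$ is nondecreasing, $g(G(v))=g(v)+1$ for $v<\omega$, and $\kappa+g(v)+\lambda(v)=n$. The next lemma shows that $\kappa$ counts the redundant input terms. A similar minimality property is known for signed-digit recodings \cite{MS}.

\begin{lemma}\label{lem:min}
The number $X-\cut v$ is not a sum of fewer than $\lambda(v)$ FP numbers. If $c_i=\cut v$ at any time, then $g(v)\le i\le\kappa+g(v)$.
\end{lemma}
\begin{proof}
Since $\lambda(v)$ is the length of the greedy expansion of $X-\cut v$, it suffices to prove the first claim for $v=-\infty$ and arbitrary $X$. A sum of $N$ FP numbers has a nonadjacent $N$-term expansion by Lemma~\ref{lem:grow}, so $G^N(-\infty)=\omega$ by (R4). The second claim follows from $\lambda(v)\le n-i$ and $\lambda(-\infty)\le i+\lambda(v)$.
\end{proof}

For $s\le n-1$, let $X_s$ and $S_s$ be the sum and the state of the first $s+1$ terms at time $s$. Call $v\in V$ \emph{settled at time $s$} if $s\ge\kappa+g(v)+9$.

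\begin{lemma}\label{lem:settled}
Let $v$ be settled at time $s$. The elements $\le v$ of $S_{s-1}$ and $S_s$ represent cuts of $X$. Those of $S_{s-1}$ move according to \eqref{eq:rule} and satisfy (R1)--(R5). Every element of $S_s\cap(-\infty,v]$ has all its sources among them.
\end{lemma}
\begin{proof}
We may assume $s\le n-1$, so that $\lambda(v)\ge10$. Put $z=G^2(v)$, $\eta=2^{-z^{++}-1}$ and $\theta=\uu\eta/8$. Mark the inputs of magnitude greater than $\theta$, and let $h$ be their number.

We first bound $h$. The marked inputs are multiples of $\uu\theta=2^{-w}$, where $w=z^{++}+2p+4$. Let $b$ be the last element of $V$ that is at most $w$. Since $G(y)^+\ge y^++p+1$, we have $b\le G^4(z)=G^6(v)$. The sum of the marked inputs minus $\cut b$ is a multiple of $\uu\theta$ of magnitude at most $(n+1)\theta$, hence a sum of two FP numbers. Lemma~\ref{lem:min} gives $\lambda(v)-6\le\lambda(b)\le n-h+2$. Thus $h\le s-1$.

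Propagate the marks through each 2Sum as follows. With one marked operand, mark the rounded sum. With two, mark both outputs. After $h$ passes the marks occupy the first $h$ positions, and they stay there. Each 2Sum multiplies the total magnitude of the unmarked terms by at most $1+2\uu$. As $(1+2\uu)^{n^2}<8$, both $X_{s-1}$ and $X_s$ are within $8n\theta\le\eta$ of $X$.

By Lemma~\ref{lem:cuts}, every multiple of $2^{-z-1}$ is farther than $\eta$ from $X$. Therefore $X$, $X_{s-1}$ and $X_s$ have the same cuts of level at most $z$. Each of these cuts is farther than $2\eta$ from $X$.

Let $Z=c'_{i+1}$ be one of these cuts, with $i\le s$, and let $\rho=|X-Z|$. We claim that $c_i$ has a smaller level than $Z$. Increasing $i$ if necessary, we may assume $y_{i+1}\ne0$; here $i<s$ because $Z\ne X_s$. If the claim fails, then $|X_{s-1}-c_i|\le|X_{s-1}-Z|$, and nonadjacency gives
\[
\rho-\eta\le|X_s-Z|<\tfrac32|y_{i+1}|\le\tfrac32\uu|Z-c_i|\le3\uu(\rho+\eta).
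\]
This contradicts $\rho>2\eta$ and $\uu\le1/16$.

Thus levels $\ge z$ move beyond $z$. Now run the induction of Lemma~\ref{lem:pass} over the remaining prefix sums, using Lemma~\ref{lem:gate} for $X_s$. A level $y<z$ with $G(y)\ge z$ moves to a level at least $z^-$. A level with $G(y)<z$ obeys \eqref{eq:rule}. Since $v<G(v)\le z^-$, the lemma follows.
\end{proof}

The arguments of Section~3 therefore apply whenever the levels involved are settled. In the next two lemmas, all runs have length at most a fixed $R$. Every step starts from a level $a$ at a time $t\ge\kappa+g(a)+K$, where $K$ is large enough in terms of $R$ to settle the levels involved.

We write $\mathsf U$ for an undelayed step, and $\mathsf2$ or $\mathsf3$ for a delayed step of that duration. A delayed step whose last slip is in pass $\tau$ is \emph{heavy} if $r\ge3$ and $\alpha_1,\dots,\alpha_4\in S_\tau$. Every $\mathsf3$ is heavy.

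\begin{lemma}\label{lem:pattern}
(a) A delayed step that directly follows a delayed step is a heavy $\mathsf2$. (b) The steps after a heavy step begin with $\mathsf{UU}$ or $\mathsf{U2U}$.
\end{lemma}
\begin{proof}
(a) Let the first step end at $d$, with its last slip in pass $\tau$. Then $S_{\tau+1}$ continues after $d$ with $y=\varphi_{\tau+1}(d^-)$ and $\varphi_{\tau+1}(d+1)\ge G(d)$. So the second step is not a $\mathsf3$.

Use $\alpha_j,\beta_j$ for the run of $d$. Then $\beta_1=d+p+1$, $G(d^-)=\alpha_1$ and $y^+\ge\beta_1-1$. Also $\varphi_{\tau+2}(y)=\alpha_2$ by (R5). If $\beta_1\in S_{\tau+1}$, then $d+1$ slipped to it, so $\beta_1+2\in V$. Since $p\ge4$, (R2) would give $\varphi_{\tau+2}(y)\ge\beta_1+2$, a contradiction. Hence $\beta_1\notin S_{\tau+1}$ and $y=\alpha_1$.

As $d$ does not slip forever, Lemma~\ref{lem:run} gives a $2$-pair in $S_{\tau+1}$, and the second step is heavy. The same lemma shows that
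\begin{equation}\label{eq:two}
S_\tau\text{ has two elements strictly between }d\text{ and }G(d).
\end{equation}

(b) Now use $\alpha_j,\beta_j$ for the run of the heavy step, with last slip in pass $\tau$. In pass $\tau+1$ the image of $\alpha_1$ is $\beta_2$, and so that of $\alpha_2$ is $\beta_3$. Thus $S_{\tau+1}$ continues with $\beta_1,\beta_2,\beta_3,\varphi_{\tau+1}(\alpha_3)$. The next step is undelayed and freezes $\alpha_3$ from time $\tau+2$.

Suppose the step from $\alpha_3$ is delayed, and put $d=G(\alpha_3)=\beta_3+p$. If $r>3$, Lemma~\ref{lem:run} would make $\alpha_3$ slip forever. So $r=3$ and $\alpha_4<d^-$. Since $G(\beta_3)=d+1$, the image of $\beta_3$ is at least $d>\alpha_4+1$. Hence $\varphi_{\tau+2}(\beta_2)=\alpha_4$, and the step is a $\mathsf2$ with $\varphi_{\tau+3}(\alpha_4)=d+1$.

Suppose $\beta_3$ slipped in pass $\tau+2$. Then $d+2$ is the image of an element $\ge d^-$, so $d+3\notin V$ by (R2). But $G(\alpha_4)\ge d+2$, so $\alpha_4$ cannot have image $d+1$. Hence $\beta_3$ did not slip, and the states continue after $\alpha_3$ as follows:
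\begin{equation}\label{eq:states}
S_{\tau+2}:\ \alpha_4,\ d+1;\qquad S_{\tau+3}:\ d^-,\ d+1,\ z,\quad\text{where }z=\varphi_{\tau+3}(d+1)\ge G(d).
\end{equation}
Condition \eqref{eq:two} fails at time $\tau+3$, so the step from $d$ is undelayed.
\end{proof}

These rules still allow the cycle $\mathsf{3U2U}$, which costs $7/4$ passes per step. We show that it can restart only at the expense of redundant terms.

\begin{lemma}\label{lem:train}
Suppose five consecutive steps have durations $3,1,2,1,3$, and the fifth starts from $a$ at time $t$. Then $t\le3\kappa+g(a)+O_R(1)$.
\end{lemma}
\noindent Here the middle step is the delayed step $\mathsf2$, so the pattern is $\mathsf{3U2U3}$.
\begin{proof}
Keep the notation of \eqref{eq:states}, so that $t=\tau+5$, and use primes for the run of $a$. The state $S_{\tau+4}$ continues after $d$ with $y_1=\varphi_{\tau+4}(d^-)$ and then with elements $\ge G(d)$. The state $S_{\tau+5}$ contains $\alpha'_1$ and some $y$ with $a<y<\alpha'_1$. By (R3), their sources are at most $a$.

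If $a=G(d)+1$, then $y_1$ has image $a$, and these sources must be $a-1$ and $a$, contrary to (R1). So $a=G(d)$, and the sources are $y_1<a$ and $a=\varphi_{\tau+4}(d+1)$. By (R1), $\alpha'_1\ge a^++2$.

\emph{The shape of $V$.} Since $y_1<a$, (R2) gives $a\ge d+p$. Equality would require $d^-$ to slip, so that $a+1\in V$ and $G(d)>a$. Hence $a=d+p+1$.

If $\alpha_4$ slipped in pass $\tau+3$, then $z=\alpha_4^++p+1\le d+p<a$, which is false. So $G(\alpha_4)=d+1$, and therefore $d+2\notin V$. If $d+1$ slipped in pass $\tau+4$, then $z\ge a$ would have image $a^++1<\alpha'_1$, which is impossible. So $G(d+1)=a$. As $G(y_1)>a$, it follows that $y_1>d+1$.

\emph{Four layers.} Put
\[
L_0=\{\alpha_3,\beta_3,\alpha_4\},\quad L_1=\{d^-,d,d+1\},\quad L_2=V\cap(d+1,a],\quad L_3=V\cap(a,\beta'_1].
\]
The following holds in all passes after a time $s_0=\kappa+g(a)+O_R(1)$.
\begin{itemize}
\item Levels $\le\beta_2$ have images $\le\alpha_4$. The image of $\alpha_3$ is $d^-$ or $d$, and that of $\beta_3$ and of $\alpha_4$ is $d+1$. So no state meets $(\alpha_4,d^-)$ or contains both $d^-$ and $d$.
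\item The image of $d+1$ is $a$. The image of $d^-$ is at least $y_1$: if $d^-$ can slip at all, it did so in pass $\tau+4$, because $a\in S_{\tau+4}$. So a state has at most one element of $L_2$ below $a$, and this element is at least $y_1$.
\item Such an element has image greater than $a$. Otherwise it would slip to $a$, and the next element, which is at least $a$, would have image $a^++1$.
\item Levels greater than $a$ have images $\ge\alpha'_2$, since $\alpha'_2+1\notin V$.
\end{itemize}
Consequently $S_s\cap L_{k+1}=\varphi_s(S_{s-1}\cap L_k)$ for $k=0,1,2$.

\emph{Periodicity.} Suppose $S_s$ contains $\alpha'_2$ and $\beta'_2$, as it does for $s=\tau+6$, and suppose $s\ge s_0+6$. By Lemma~\ref{lem:run}(a), $S_{s-1}$ has two elements in $L_3$, the larger being $\alpha'_1$. Tracing back through the layers gives
\[
S_{s-3}\cap L_1=\{d^-,d+1\},\qquad a\in S_{s-2},\qquad \varphi_{s-1}(a)=\alpha'_1.
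\]
Also $S_{s-4}$ contains $\alpha_3$ and one of $\beta_3,\alpha_4$. The source of the latter is $\beta_2$, since otherwise the two sources would be the consecutive integers $\beta_1,\alpha_2$. By (R1) and (R4), $S_{s-5}$ meets $L_0$ but omits $\alpha_3$. Going forward again,
\[
S_{s-4}\cap L_1=\{d+1\},\qquad S_{s-2}\cap L_3=\{\varphi_{s-2}(a)\}.
\]
As $a$ slips in pass $s-1$, this single element of $L_3$ has image $\alpha'_2$. So it is $\alpha'_1$ and not $\beta'_1$.

Apply Lemma~\ref{lem:run}(b) to pass $s-1$. Case (ii) would put $\alpha'_3=\beta'_2+1$ in $S_s$, contrary to (R1). Hence $S_{s-2}$ contains $\alpha'_2$ and $\beta'_2$, and the argument repeats with $s-2$.

\emph{Counting.} From time $s_0+O(1)$ to time $\tau+3$, the state therefore has alternately two elements and one element in $L_1$. Let $N_s$ count, with multiplicity, the prefix sums in the state of level at most $d+1$. Each pass adds one at $-\infty$ and removes those in $L_1$. So $N_s$ drops by at least one every two passes. By Lemma~\ref{lem:min}, $g(d^-)\le N_s-1\le\kappa+g(d+1)$. Hence $\tau-s_0\le2\kappa+O(1)$.
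\end{proof}

It remains to cross long runs and to account for zero terms. A \emph{collision} at $c<\omega$ in pass $s$ means that $c$ is settled at time $s$ and has two distinct sources. We shall use the bound
\begin{equation}\label{eq:early}
t\le\kappa+g(a)+\min(g(a),2\kappa)+O(1)
\end{equation}
for pairs $(a,t)$. Since $\min(g,2\kappa)\le\frac23g+\frac23\kappa$, it implies
\begin{equation}\label{eq:goal}
t\le\tfrac53(\kappa+g(a))+O(1).
\end{equation}

\begin{lemma}\label{lem:long}
Let $a$ be frozen from time $t\ge\kappa+g(a)+30$, and let its run have length $r\ge10$. Then some $b>a$ with $g(b)-g(a)\ge r/2-O(1)$ is frozen from a time $t'>t$ such that
\[
t'\le t+g(b)-g(a)+O(1)\qquad\text{or}\qquad(b,t')\text{ satisfies \eqref{eq:early}}.
\]
A collision at $c$ in a pass $s>t$ satisfies $s\le t+g(c)-g(a)+O(1)$ or $g(c)\ge g(b)-O(1)$. All implied constants are absolute.
\end{lemma}
\begin{proof}
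\emph{Backward run.} Let $P_j=\{\delta_j,\gamma_j\}$. For $j<r$ a pass maps $P_j$ into $P_{j+1}$. By induction on $j<r$, for $s\ge t+j$ the set $S_s\cap(a,\gamma_j]$ consists of one element of each of $P_1,\dots,P_j$, each with a unique source. The levels used here are settled, since $g(\gamma_j)=g(a)+j$. This proves the claim about collisions.

At time $t+r$ the whole run is settled. By the proof of Lemma~\ref{lem:step}, the image of $a$ is constant from time $t'=t+r+2$. By (R1) and (R4), this image determines the elements in $P_1,\dots,P_{r-1}$. Let $b$ be the one in $P_{r-1}$.

\emph{Forward run.} After pass $t+1$ there is no collision at a level $\le\alpha_2$. For $2\le j<r$, the only possible source of $\beta_j$ is $\alpha_{j-1}$. For $3\le j<r$, the possible sources of $\alpha_j$ are the consecutive integers $\beta_{j-2}$ and $\alpha_{j-1}$. So later collisions occur only at levels $\ge\alpha_r$.

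Put $b_0=a$, $t_0=t+2$ and $b_{k+1}=G(b_k)$. This gives the sequence $a,\beta_1,\alpha_3,\beta_4,\alpha_6,\dots$, which we follow until it reaches a level $b\ge\alpha_{r-2}$. Suppose $b_k<\alpha_{r-2}$ is frozen from time $t_k$. If it never slips afterwards, put $t_{k+1}=t_k+1$. This is always the case when $b_k$ is some $\beta_j$.

If $b_k$ slips in a pass $s>t_k$, follow the proof of Lemma~\ref{lem:run}(b) as far as the levels are settled. It meets no $j$-pair. For $k>0$ this follows from Lemma~\ref{lem:run}(a), and for $k=0$ it follows as in Lemma~\ref{lem:step}, since $s\ge t+3$. Thus either case (ii) holds, or
\begin{equation}\label{eq:chain}
S_s\text{ contains every }\alpha_i\in(b_k,\alpha_j],\text{ for some }j\text{ with }s\le\kappa+g(\alpha_j)+O(1).
\end{equation}
If $b_k$ slips forever, it follows that $b=\alpha_{r-2}$ is frozen from time $\max(t_k+1,\kappa+g(b)+O(1))$, and we stop.

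Otherwise let $s$ be its last slip, and put $t_{k+1}=s+1$. Then \eqref{eq:chain} holds. Let $D=g(\alpha_j)-g(b_k)$. Since $G^2(\alpha_i)=\alpha_{i+3}$ inside the run, the chain in \eqref{eq:chain} has at least $3D/2-O(1)$ elements. Lemma~\ref{lem:min} allows at most $\kappa+D$. So $D\le2\kappa+O(1)$, and clearly $D\le g(b)+O(1)$. Therefore
\[
t_{k+1}-g(b_{k+1})\le\kappa+\min(g(b),2\kappa)+O(1).
\]
At each stage, then, $t_k-g(b_k)$ is either unchanged or satisfies this bound. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Define the \emph{surplus} of an advance from $(a,t)$ to $(b,t')$ to be $3(t'-t)-5(g(b)-g(a))$. Fix $R\ge10$ so that, for $r>R$, the first alternative of Lemma~\ref{lem:long} has surplus at most $-5$. Then fix $K\ge30$ as required for Lemmas~\ref{lem:pattern} and~\ref{lem:train}. Both are absolute constants.

We construct \emph{checkpoints} $(a,t)$, with $a$ frozen from time $t$, starting at $(-\infty,\kappa+K)$ and ending when $a=\omega$. We advance by Lemma~\ref{lem:long} if $a$ has a run longer than $R$, and by a step otherwise. If the new pair $(b,t')$ has $t'<\kappa+g(b)+K$, we raise $t'$ to that value.

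Call a checkpoint \emph{early} if it is the first one, has a raised time, or comes from the second alternative of Lemma~\ref{lem:long}. Early checkpoints satisfy \eqref{eq:early}.

\emph{Every checkpoint satisfies \eqref{eq:goal}.} Between early checkpoints, each advance lasts at most twice its increase in $g$. The only exception is a $\mathsf3$, which is followed by a step of duration $1$. Hence $t\le\kappa+2g(a)+O(1)$ at every checkpoint. The start of the fifth step in Lemma~\ref{lem:train} therefore satisfies \eqref{eq:early}, and we call it early too.

Given a checkpoint, consider the advances since the last early one. The surplus of a $\mathsf U$ is at most $-2$, and at most $-4$ if it lasts two passes. The surpluses of $\mathsf2$ and $\mathsf3$ are $1$ and $4$. By Lemma~\ref{lem:pattern}, a stretch without long runs splits into the following groups, the last of which may be incomplete:
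\[
\begin{array}{l|cccccc}
\text{group}&\mathsf U&\mathsf{2U}&\mathsf{22UU}&\mathsf{22U2U}&\mathsf{3UU}&\mathsf{3U2U}\\\hline
\text{surplus at most}&-2&-1&-2&-1&0&1
\end{array}
\]
A complete group of positive surplus is a $\mathsf{3U2U}$ with durations $3,1,2,1$. It is not followed by a $\mathsf3$, since that would give a later early checkpoint. So the next group, if complete, cancels it. An incomplete group has surplus at most $4$. Each stretch thus has surplus at most $5$, which a following long run cancels. This proves \eqref{eq:goal}. In particular, $\omega$ is frozen from time $5n/3+O(1)$.

\emph{Zero terms.} A collision at $c$ in pass $s$ satisfies
\begin{equation}\label{eq:coll}
s\le\tfrac53(\kappa+g(c))+O(1).
\end{equation}
This is trivial for $s\le\kappa+K$. Otherwise let $(a,t)$ be the last checkpoint with $t<s$. Then $c>a$, and the next checkpoint $(b,t')$ has $s\le t'$. If it is reached by a step, then $t'-t=O(1)$. If it is reached across a long run, the collision claim of Lemma~\ref{lem:long} applies. In both cases \eqref{eq:coll} follows from \eqref{eq:goal}.

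Suppose that a zero precedes a nonzero term at a time $s^*\ge n+9$, so that $c_i=c_{i+1}\ne X$. Trace this pair back, lowering the index by one per pass, for as long as its members are equal and their level is settled. We stop at some time $s$ and level $c$. Either there is a collision, or the common source was unsettled at time $s-1$. In both cases \eqref{eq:coll} holds.

By (R2) and (R3), two passes take a level $v$ beyond $G(v)$ or to $\omega$, so three passes take it at least to $G^2(v)$. As the pair has not reached $\omega$ at time $s^*$,
\[
s^*\le s+\tfrac32\lambda(c)+O(1)\le\tfrac53(\kappa+g(c)+\lambda(c))+O(1)=\tfrac53n+O(1).
\]
After that time the state is constant and all zeros are at the end. Hence the vector is a fixed point.
\end{proof}

\section{Some Remarks}\label{sec:remarks}

\subsection{Other orders of the additions}

Let $B_i$ replace $(x_i,x_{i+1})$ by its 2Sum. The next result covers head-to-tail sweeps and the odd--even sweeps that suit SIMD units.

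\begin{corollary}
Let $p\ge4$ and $n\ge2$. Applying $B_0,\dots,B_{n-2}$ in any fixed order for $4n-5$ rounds normalizes every vector in $\mathbb F_p^n$.
\end{corollary}
\begin{proof}
Put $o_{n-2}=0$. Let $o_i=o_{i+1}$ if $B_{i+1}$ precedes $B_i$ in a round, and $o_i=o_{i+1}+1$ otherwise. Assign the $k$th occurrence of $B_i$ to pass $k-o_i$. Sorting by pass, and then by decreasing $i$, preserves the order of any two operations that share a position. So it does not change the result.

Since $0\le o_i\le n-2$, passes $1,\dots,3(n-1)$ are complete VecSum passes. They normalize whatever the earlier operations produce, and the later operations change nothing.
\end{proof}

\subsection{Depth}

Operation $B_i$ of pass $s$ can run in layer $2(s-1)+n-1-i$. Theorem~\ref{thm:upper} therefore gives a renormalization network of depth at most $7n-9$. This is optimal up to a constant factor, even if arbitrary pairs of terms may be combined.

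\begin{theorem}
Let $p\ge4$. A network of 2Sum operations on $n$ wires that makes every input $\mathcal B$-nonoverlapping has depth at least $n-1$.
\end{theorem}
\begin{proof}
Use the input $A_k$ of Theorem~\ref{thm:lower}, with $k=n-1$. After $j\le k-1$ layers, the values $1,\uu,\dots,\uu^{k-1-j}$ are still present, and all others have magnitude at most $2\uu^{k-j}$. This follows by induction, because 2Sum returns its operands when one is $\uu^i$ and the other is $\uu^{i+1}$ or has magnitude at most $2\uu^{i+2}$.

If the depth is less than $k$, the largest output is therefore $1$. A $\mathcal B$-nonoverlapping FPE starting with $1$ has sum less than $1/(1-\uu)$, whereas the sum of $A_k$ exceeds $1/(1-\uu)$.
\end{proof}

\subsection{Addition of expansions}

To add two $m$-term FPEs, concatenate them, apply $4m$ passes, and keep the first $m$ terms. By Theorem~\ref{thm:upper}, these terms are final. The result is normalized, and $|x_{i+1}|\le\uu|x_i|$ bounds its relative error by $\uu^m/(1-2\uu)$. This holds under any amount of cancellation and uses no comparisons.

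\section{Conclusion}

In binary arithmetic with $p\ge4$, ties to even and no overflow, VecSum normalizes any $n$ numbers in $3(n-1)$ passes. The resulting network has optimal depth up to a constant factor. For $n^2\le2^p$ the worst case is $5n/3+O(1)$ passes. We have not optimized the additive constant, so Theorem~\ref{thm:upper} is the bound to use for short expansions. The condition $n^2\le2^p$ enters only through Lemma~\ref{lem:settled}, and we do not know whether it can be dropped.

\end{document}
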